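# Approaching the full-feedback limit of the binary erasure channel with few feedback messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a binary erasure channel with full feedback, the least average blocklength of a zero-error code for $M$ equiprobable messages is the Huffman length divided by the capacity. We ask how many times the receiver must speak, in the worst case and at instants of its choice, to come within $\eta$ unerased symbols of this limit. For a fixed erasure probability in $(0,1)$, we determine this number up to constant factors, for all $M$ and all sufficiently small $\eta$. It is bounded in $M$ and depends on the binary expansion of $M$. With $L=\log_2\log_2(1/\eta)$, it is $\Theta(L^2)$ when $M\ge 1/\eta$ is a power of two. It is only $\log_2L+O(\log^*L)$ when $M\ge L$ stays a fixed ratio away from the powers of two. The converses cover nonlinear codes and feedback messages of any length. For the worst $M$, the content of the feedback hardly matters: with $r$ messages, or with $r$ contentless pulses, in addition to the stop signal, the smallest gap lies between $2^{-2^{2.41\sqrt r}}$ and $2^{-2^{1.96\sqrt r}}$ for all large $r$.

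## I. Introduction

Feedback does not raise the capacity of a memoryless channel, but together with variable-length coding it makes capacity much easier to approach. Polyanskiy, Poor, and Verdú [1] quantified this in two models. In a variable-length feedback (VLF) code, the transmitter sees every channel output. In a variable-length stop-feedback (VLSF) code, it is only told when to stop.

For the binary erasure channel (BEC), the first model is solved. Devassy, Durisi, Lindqvist, Yang, and Dalai [2] found the minimum average blocklength at zero error, and Yavas [3] extended their formula to every error probability. The VLSF codes of [2], improved at short lengths by Yang and Wesel [4], exceed the zero-error minimum by a bounded number of symbols.

The optimal scheme of [2] needs one acknowledgment for each bit of a Huffman codeword. As observed there, it becomes a VLSF scheme when there are two messages, because the single stop signal is then enough. This suggests a question. Suppose that the receiver may speak $r$ times before it stops the transmission. How close to the full-feedback optimum can a code come?

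Limited feedback has been studied with other aims. A few feedback messages reduce the overhead or the complexity of fountain codes with simple decoders [5]–[7]. Chen, Yavas, and Kostina [8] give achievability bounds for variable-length codes with feedback in bursts. Gupta, Guruswami, and Zhang [9] determine how much prescheduled feedback is needed for optimal resilience to adversarial errors and erasures. We know of no earlier work on the question above.

We obtain the following results, all for zero-error codes and a fixed erasure probability in $(0,1)$.

- We determine, up to constant factors, the number of feedback messages needed to reach a small gap $\eta$, for every number of messages $M$ (Theorem 4).
- Large powers of two need order $(\log\log(1/\eta))^2$ feedback messages. Large values of $M$ bounded away in ratio from the powers of two need only $(1+o(1))\log\log\log(1/\eta)$ (Theorems 5 and 6).
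- Pulses, which carry nothing except their timing, attain the order $(\log\log(1/\eta))^2$ for every $M$. For the worst $M$, their number is asymptotically within a factor $3/2$ of our converse for unrestricted messages (Theorem 8).

*Notation.* The function $\log$ has base 2, and $\log^*$ is the iterated logarithm. The average length of a Huffman code for $m$ equiprobable messages is
$$\ell_H(m)=d+2-2^{d+1}/m,\qquad 2^d\le m\le 2^{d+1}.$$
Throughout, $k=\lfloor\log M\rfloor$ and $L=\log\log(1/\eta)$. We measure the closeness of $M$ to a power of two by
$$\sigma=\min\{M2^{-k}-1,\ 2-M2^{-k}\},\qquad s=\max\{d\in\{0,\dots,k\}:2^d\sigma\le 1/2\}.$$
Thus $s=k$ for a power of two, and $\sigma>2^{-s-2}$ whenever $s<k$. Asymptotic notation refers to $\eta\to0$. It may depend on the erasure probability and, unless stated otherwise, is uniform in $M$.

## II. Definition

The BEC has inputs $\{0,1\}$, outputs $\{0,1,\mathsf e\}$, and erasure probability $\delta\in(0,1)$. The message $W$ is uniform on $\{1,\dots,M\}$, where $M\ge2$.

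**Definition 1.** A zero-error code with $r$ *reports* consists of:

1. A set $\mathcal R$ of nonempty output strings, such that every infinite output sequence has at most $r$ prefixes in $\mathcal R$. The receiver reports at time $n$ if $Y_1^n\in\mathcal R$.
2. Encoders $X_n=f_n(W,Y_1^T)$, $n\ge1$, where $T$ is the last report time before $n$, or $T=0$ if there is none.
3. The stopping time $\tau=\min\{n:|\mathcal W(Y_1^n)|=1\}$. Here the *list* $\mathcal W(y)$ is the set of messages under which the encoders produce the output $y$ with positive probability.

It is a *pulse code* if the encoders depend on $Y_1^T$ only through the report times.

No zero-error decoder can stop before $\tau$. The stop signal is distinct from reports and pulses and is not counted in $r$, so $r=0$ gives the VLSF codes. Common randomness does not help, since one can fix a realization that is at least as good as the average.

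The *overhead* of a code is
$$\Delta=(1-\delta)\,\mathbb E[\tau]-\ell_H(M).$$
By Wald's identity, $(1-\delta)\mathbb E[\tau]$ is the expected number of unerased symbols. Let $r^*(M,\eta)$ be the least $r$ for which some code has $\Delta\le\eta$, and let $r^*_{\rm p}(M,\eta)$ be the same quantity for pulse codes. Clearly $r^*\le r^*_{\rm p}$.

The bound $r$ must hold on every output sequence, because a bound on the average is too weak to force any overhead. With a random linear fountain code, the receiver can report just before each useless symbol and have it replaced. This gives zero overhead with $O(1)$ reports on average.

## III. Existing Results

In our notation, the two extreme cases read as follows.

**Theorem 1** ([2, Thm. 3 and Cor. 6]). *Every zero-error code has $\Delta\ge0$. Equality is attained by repeating each bit of a Huffman codeword until it is received.*

This scheme uses $\lceil\log M\rceil-1\le k$ pulses.

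**Theorem 2** ([2, Thm. 9]). *For $M=2^k$, there is a code with no reports and $\Delta\le\sum_{i=1}^{k-1}(2^i-1)/(2^k-2^i)$.*

The two schemes are easily combined. Send random linear functionals of the first $k$ Huffman bits until $j$ dimensions are missing, report, and finish by repetition. The overhead is at most $2^{1-j}$, so $r^*(M,\eta)\le\log(1/\eta)+3$ for $\eta\le1$. We shall see that far fewer reports suffice.

Even one report has a large effect. For $M=8$ and $\delta=1/2$, Theorem 2 gives overhead $11/12$, which is the rate loss of 23% noted in [2]. With one pulse, we can deliver $x_1$ by repetition and then cycle through $x_2$, $x_3$, $x_2+x_3$. The overhead is $1/6$, a loss of 5.3%. With one report, we can cycle through the seven nonzero functionals until two distinct ones arrive, and then repeat a missing one. The overhead is $1/126$, a loss of 0.26%.

## IV. Bounds for Codes with Reports

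A Huffman tree for $M$ equiprobable messages has between $2^d$ and $2^{d+1}$ leaves below each node of depth $k-d$. Our converse starts by showing that the lists of a good code almost always obey the same constraint.

For an output string $y$ with $\nu$ unerased symbols, put
$$d(y)=k-\nu,\qquad \pi(y)=(1-\delta)^{\nu}\delta^{|y|-\nu}.$$
When $d(y)\ge0$, the *defect* $\operatorname{def}(y)$ is the distance from $|\mathcal W(y)|$ to the interval $[2^{d(y)},2^{d(y)+1}]$.

**Lemma 3.** *For every code, and every prefix-free set $\mathcal F$ of output strings with $d(y)\ge0$,*
$$\sum_{y\in\mathcal F}\pi(y)\operatorname{def}(y)\le 2M\Delta .$$

*Proof:* See Appendix A.

A code with overhead $\eta$ must therefore withstand *every* erasure pattern over a stretch of roughly $\log(1/\eta)$ channel uses. This leads to the main result.

**Theorem 4.** *There are positive constants $c_1,c_2,\eta_0$, depending only on $\delta$, such that for all $M\ge2$ and $0<\eta\le\eta_0$,*
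$$c_1G\le 1+r^*(M,\eta)\le c_2G,$$
*where*
$$G=\min\left\{k,\ \log L+L\log\left(1+\frac{\min\{s,2^L\}}{L}\right)\right\}.$$

At the two ends of the range of $s$, the bounds are sharper.

**Theorem 5.** *For all $M\ge2$ and $0<\eta\le\eta_0$,*
$$\min\{k,\log L\}-5\ \le\ r^*(M,\eta)\ \le\ \log L+2s+O(\log^*L).$$
*In particular, $r^*(M,\eta)=\log L+O(\log^*L)$ if $M\ge L$ and $\sigma$ is bounded below by a positive constant.*

**Theorem 6.** *Let $M=2^k$ vary with $\eta$.*

*(a) If $k/L\to\infty$ and $\log k=o(L)$, then $r^*(M,\eta)=\left(\tfrac12+o(1)\right)L\ln(k/L)$.*

*(b) If $M\ge1/\eta$, then $r^*(M,\eta)\ge\left(\tfrac{\ln2}{4}-o(1)\right)L^2$.*

*Proof of Theorems 4–6:* See Appendix B for the converses and Appendix C for achievability.

The two cases differ for the following reason. When $M$ is a power of two, the list size sits at an endpoint of its allowed interval, so each unerased symbol must halve the list exactly. The inputs between two reports then form an orthogonal array, whose strength is limited by Rao's bound [10]. When $M$ is far from a power of two, approximate halving is enough. It is well known that approximate limited independence needs far smaller sample spaces than exact limited independence [11]. Here that difference becomes an exponential saving in feedback.

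## V. Bounds for Pulse Codes

The codes of Section IV use reports to tell the transmitter what the receiver knows. A pulse code has to convey this information by timing. The difficulty is that the channel keeps running meanwhile: the symbols sent during the signalling must not be wasted, and their erasures create new uncertainty. The next lemma confines this uncertainty to a single bit.

Consider a block of message bits, divided into *used* and *fresh* ones. We call a nonzero linear functional $p$ of the used bits *pending* if the symbols received about the block involve only used bits and, together with the value of $p$, determine them all. Both ends know which functional is pending. The receiver may already know its value, and the transmitter need not know whether it does.

**Lemma 7.** *Given a pending functional and two fresh bits, the receiver can convey one bit of its choice with at most three pulses. Every symbol received in the process is linearly independent of the earlier ones. Afterwards the two bits are used, and there is again a pending functional.*

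*Proof:* See Appendix D.

**Theorem 8.** *Uniformly in $M\ge2$,*
$$r^*_{\rm p}(M,\eta)\le\left(\tfrac{3\ln2}{8}+o(1)\right)L^2 .$$

*Proof:* See Appendix E.

Since $\sqrt{8/(3\ln2)}>1.96$ and $\sqrt{4/\ln2}<2.41$, Theorems 6(b) and 8 give the following.

**Corollary 9.** *Let $\Delta^*(r)$ be the supremum over $M$ of the infimum of the overheads of codes with $r$ reports. For fixed $\delta$ and all sufficiently large $r$,*
$$2^{-2^{2.41\sqrt r}}\le\Delta^*(r)\le 2^{-2^{1.96\sqrt r}} .$$
*The same bounds hold for pulse codes.*

The factor $3/2$ between Theorems 6(b) and 8 comes from the classical gap between the Rao bound and the BCH and Varshamov constructions, and we do not close it. We also leave open whether pulses can attain the bound of Theorem 5.

## Appendix A: Proof of Lemma 3

We may assume $\Delta<\infty$. Fix the erasure pattern. Almost surely, each message $w$ produces an infinite string $c_w$ of unerased outputs, with a shortest prefix that no other $c_{w'}$ shares. Let $N_w$ be the length of this prefix. These prefixes form a prefix-free code, and
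$$E=\sum_wN_w-M\ell_H(M)$$
has mean $M\Delta$ over the erasure pattern. With $\psi(j)=j-k-2+2^{k+1-j}$, we have the identity
$$E=\sum_w\psi(N_w)+2^{k+1}\Big(1-\sum_w2^{-N_w}\Big).\tag{1}$$
The last term is nonnegative by Kraft's inequality. Moreover, $\psi(k+1)=0$, $\psi(j)\ge1/2$ for $j\ge k+2$, and $\psi(k-i)\ge2^i-1$ for $i\ge0$.

Let $A$ count the $k$-bit strings that begin no $c_w$, and let $B$ count the messages with $N_w\ge k+2$. A prefix of length $k-i$ in the code is extended by $2^i-1$ strings counted by $A$. Every other string counted by $A$ is incomparable with all the prefixes, and so contributes $2^{-k}$ to the Kraft deficit. Hence (1) gives $E\ge A+B/2$.

Take $y\in\mathcal F$ compatible with the pattern, and let $z$ be its string of unerased symbols. Then $\mathcal W(y)$ is the set of $w$ for which $c_w$ begins with $z$. If the list is too small, at least $\operatorname{def}(y)$ extensions of $z$ are counted by $A$. If it is too large, at least $\operatorname{def}(y)$ of its messages are counted by $B$, because at most $2^{d(y)+1}$ of them have $N_w\le k+1$.

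The strings $z$ of different compatible $y\in\mathcal F$ are incomparable. The sum of their defects is therefore at most $A+B\le2E$. Since $y$ is compatible with probability $\pi(y)$, the lemma follows on taking expectations. ∎

## Appendix B: Converse Parts of Theorems 4–6

Put $\beta=\min\{\delta,1-\delta\}$. Call a string $y$ with $d(y)\ge0$ *$h$-safe* if every extension $y'$ by at most $h$ symbols with $d(y')\ge0$, including $y$ itself, has zero defect. Call $y$ *tight* if $|\mathcal W(y)|\in\{2^{d(y)},2^{d(y)+1}\}$.

**Lemma 10.** *If $0\le d\le k$ and $\Delta<2^{-d-4}\beta^h$, there is an $h$-safe string $y$ with $d(y)=d$. If also $d\le s$, it can be chosen tight.*

*Proof:* On the set of prefix-minimal strings with $d(y)=d$, the weights $Q(y)=2^{d-k}\pi(y)$ form a probability distribution, and $\mathbb E_Q|\mathcal W(y)|=M2^{d-k}$. By Lemma 3,
$$\mathbb E_Q\operatorname{def}(y)\le2^{d+2}\Delta<1/4 .$$
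For each unsafe $y$, choose an extension $y'$ with $\operatorname{def}(y')\ge1$ and $\pi(y')\ge\beta^h\pi(y)$. These extensions form a prefix-free set. Lemma 3 gives $Q(\text{unsafe})<1/4$, which proves the first claim.

If $d\le s$, then $M2^{d-k}$ is within $1/2$ of an endpoint $m_0$ of $[2^d,2^{d+1}]$. Let $\tilde m$ be the point of this interval nearest to $|\mathcal W(y)|$. The integer $\tilde m-m_0$ never changes sign, so
$$Q(\tilde m\ne m_0)\le|\mathbb E_Q\tilde m-m_0|<3/4 .$$
Some safe string therefore has $\tilde m=m_0$, and it is tight. ∎

**Lemma 11.** *Suppose that a code with $r$ reports has an $(r+1)n$-safe string $y_0$ with $d(y_0)=d_0\ge1$. Assume one of the following, and define $t$ accordingly.*

*(a) $2^{d_0+1}<\log n$. Put $t(d)=1$.*

*(b) The string $y_0$ is tight and $4(d_0+1)\le n$. Put*
$$t(d)=1+2\left\lfloor\frac{d+1}{\log(n/(d+1))}\right\rfloor.$$

*Then there are integers $d_0\ge d_1\ge\dots\ge d_j=0$ with $j\le r+1$ and $d_i-d_{i+1}\le t(d_i)$.*

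*Proof:* In case (b), tightness passes to all extensions covered by safety. Indeed, an erasure leaves the list unchanged, while an unerased symbol splits it into two parts of zero defect, whose sizes must both equal the corresponding endpoint.

Let $y$ be $n$-safe, and tight in case (b), with $t(d)<d\le d_0$ for $d=d(y)$. We claim that some nonempty extension of $y$ by at most $n$ symbols, at most $t(d)$ of them unerased, ends in a report.

Let $c_1,\dots,c_n:\mathcal W(y)\to\{0,1\}$ be the next $n$ inputs if no further report is made. In case (a), there are fewer than $n$ functions on the list, so two of the $c_i$ coincide. Let $S$ be this pair of indices. No message takes the values $(0,1)$ on $S$.

In case (b), we use Rao's argument [10]. Put $u=(t(d)+1)/2\le d+1$. Then
$$\binom nu\ge\Big(\frac n{d+1}\Big)^u>2^{d+1}\ge|\mathcal W(y)| .$$
The vectors $(-1)^{\sum_{i\in U}c_i}$ with $|U|=u$ thus cannot be pairwise orthogonal. Let $S$ be the symmetric difference of two distinct sets whose vectors are not orthogonal. Then $(c_i)_{i\in S}$ is not uniformly distributed on the list. The mean size of its $2^{|S|}$ level sets is an endpoint of $[2^{d-|S|},2^{d-|S|+1}]$, so some level set has size outside this interval.

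In both cases $|S|\le t(d)+1\le d$, and we have found values on $S$ whose level set has a forbidden size. Extend $y$ by these values at the positions $S$, with erasures at the other positions before $\max S$. If no report intervened before the last symbol, this string would have positive defect, contradicting safety. This proves the claim.

Apply the claim repeatedly, starting from $y_0$. It cannot apply $r+1$ times. After at most $r$ applications we therefore have $d\le t(d)$, and one more step reaches zero. ∎

We now prove the converses. Consider a code with $\Delta\le\eta$. We may assume $r+1\le L^3$, since all the claimed lower bounds are $O(L^2)$. Take
$$n=\lfloor2^L/L^4\rfloor,\qquad h=(r+1)n .$$
For small $\eta$, the hypothesis of Lemma 10 holds for all $d\le\min\{k,n\}$. Also $\log n=L-O(\log L)$.

*Theorem 5.* Use Lemma 11(a) with $d_0=\min\{k,\lfloor\log L\rfloor-3\}$. It gives
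$$r+1\ge\min\{k,\log L-4\}.\tag{2}$$

*Theorems 4 and 6(a).* Let $1\le d_0\le s$, and suppose that $\lambda=\log(n/(d_0+1))>2$. In Lemma 11(b) we have $t(d)\le(2/\lambda)(d+1+\lambda/2)$ for $d\le d_0$. Each step thus multiplies $d+1+\lambda/2$ by at least $1-2/\lambda$. Using $-\ln(1-x)\le x/(1-x)$, we obtain
$$r+1\ge\Big(\frac\lambda2-1\Big)\ln\Big(1+\frac{d_0}{\lambda}\Big).\tag{3}$$
This bound is trivially true for $d_0=0$.

For Theorem 6(a), take $d_0=k=s$, so that $\lambda=(1-o(1))L$. For Theorem 4, take $d_0=\min\{s,\lfloor2^{L/2}\rfloor\}$. Then $L/3\le\lambda\le L$, and the right side of (3) is $\Omega\big(L\log(1+\min\{s,2^L\}/L)\big)$. Adding (2) and (3) gives the lower bound of Theorem 4.

*Theorem 6(b).* Take $d_0=\lfloor n/L\rfloor\le s$ and write $a=\log(n/d)$. For $L^2\le d\le d_0$, we have $a\ge\log L$ and $t(d)\le(2+o(1))d/a$. A step from such a $d$ increases $a$ by at most $(2+o(1))/(a\ln2)$. Hence it increases $a^2$ by at most $(4+o(1))/\ln2$. By the time $d$ first falls below $L^2$, the value of $a^2$ has grown from $o(L^2)$ to $(1-o(1))L^2$. The bound follows. ∎

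## Appendix C: Achievability Parts of Theorems 4–6

### A. Common framework

Put $K=\lceil2\log(1/\eta)\rceil$. By the Chernoff bound, there is an even $n=O(K)$ such that $n/2$ channel uses contain at least $2K$ unerased symbols, except with probability at most $2^{-K}$. Note that $n\ge4K$ and $\log n=L+O(1)$.

Identify each message with its Huffman codeword. This consists of a prefix $x\in\mathbb F_2^k$, followed by one more bit for $M-2^k$ of the prefixes. If $k>2K$, spread these prefixes as evenly as possible over the values of the first $k-K$ bits.

**Opening.** If $k>2K$, the transmitter sends independent uniform linear functionals of the first $k-K$ bits. The receiver reports when their rank reaches $k-2K$. A received symbol is *wasted* if it does not raise the rank. The expected number of wasted symbols is at most $\sum_{j>K}(2^j-1)^{-1}\le2^{1-K}$. If $k\le2K$, there is no opening.

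Put $k_0=\min\{k,2K\}$. By the even spreading, the list size $m$ at this point satisfies
$$|m2^{-k_0}-M2^{-k}|\le2^{-K}.\tag{4}$$

**Aborts.** Each *phase* below is allotted $n$ channel uses. If it has not ended in a report by then, both ends *abort*. The transmitter then sends independent fair bits for each message, as in [2, Thm. 7], and there are no more reports. The list has at most $2^{2K+1}$ elements, so at most $2K+3$ further unerased symbols are needed on average.

Each of our schemes has $O(K)$ occasions to abort, each of probability at most $2^{-K}$. Whether it aborts does not depend on the message. Each also has the following property when the erasure pattern and the common randomness are fixed, no abort occurs, and the wasted symbols of the opening are disregarded:

> (P) Every value of the first $k$ unerased symbols leaves one or two messages. If it leaves two, the next unerased symbol separates them.

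Under (P), exactly $2(M-2^k)$ messages need $k+1$ symbols, so the average is $\ell_H(M)$. At most $k$ symbols other than wasted ones precede an abort. Consequently, for small $\eta$,
$$\Delta\le2^{1-K}+O(K^2)2^{-K}\le\eta.\tag{5}$$
It remains to construct such schemes and count their reports.

### B. Linear phases

Put $b=\lceil\log(n+1)\rceil$ and $a(d)=\log(nL^2/d)$, and define
$$\theta(d)=\max\{1,\ 2\lfloor d/b\rfloor,\ \lfloor d/a(d)\rfloor\},\qquad1\le d\le2K .$$
There are $g_1,\dots,g_n\in\mathbb F_2^d$ such that any $\theta(d)$ of them are linearly independent. For the second term of the maximum, use the parity-check matrix of a shortened BCH code [12]. For the third, put $t=\lfloor d/a(d)\rfloor\ge1$. Then $ed/t\le2e\,a(d)\le L^2$, so
$$\sum_{i\le t}\binom ni\le(en/t)^t\le2^{t\,a(d)}\le2^d,$$
and Varshamov's greedy construction [12] applies.

The two ends are *synchronized at dimension $d$* if they agree on a vector $u$ of $d$ functionals that extends a basis of the received functionals to a basis of all functionals. A report always synchronizes them.

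In a *linear phase*, the transmitter sends $\langle g_i,u\rangle$ for $i=1,2,\dots$, and the receiver reports after $\theta(d)$ unerased symbols. The ends are then synchronized at dimension $d-\theta(d)$. At dimension zero, the last Huffman bit, if there is one, is repeated until it arrives. Property (P) holds.

Let $P(d)$ be the number of phases starting from dimension $d$. Since $\theta(d)\ge2(d-b)/b$, the excess $d-b$ shrinks by a factor of at most $1-2/b$ per phase while it is positive. Together with $\theta\ge1$, this gives
$$P(d)\le d,\qquad P(d)\le\frac b2\ln\frac db+2b+1\quad(d\ge b).\tag{6}$$
In particular, $P(d)=O(L\log(1+d/L))$. We have shown that $r^*(M,\eta)\le1+P(k_0)$. As $b=L+O(1)$, this proves the upper bound in Theorem 6(a).

### C. Nonlinear phases

Let $I=O(\log^*L)$ be the number of iterations of $j\mapsto\lceil\log j\rceil$ that take $2K$ to zero. Put
$$\varepsilon=2^{-s-3}/I,\qquad D=\lceil\log(6L/\varepsilon^2)\rceil=\log L+2s+O(\log I).$$
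We claim that
$$r^*(M,\eta)\le1+I+P(\min\{k_0,D\}).\tag{7}$$
For $D\ge k_0$, this was just proved. Suppose that $D<k_0$. Then $s<k$ and $s<K-3$. By (4), the ratio $m2^{-k_0}$ lies in $[1,2]$, at distance more than $2^{-s-2}-2^{-K}\ge I\varepsilon$ from both endpoints.

Suppose that both ends know a list of size $\mu2^d$, where $\mu\in[1,2]$ and $d=D+j$ with $j\ge1$. Put $d'=D+\lceil\log j\rceil$ and $t=d-d'$, so that $1\le t\le j$. Give each message in the list $n$ independent fair bits.

For any $t$ positions and any values at them, the number of matching messages is binomial with mean $\mu2^{d'}$. By the Chernoff bound, it deviates from this mean by more than $\varepsilon2^{d'}$ with probability at most
$$2\exp(-\varepsilon^22^{d'}/6)\le2e^{-Lj}.$$
There are at most $(2n)^j$ choices of positions and values, and $\ln(4n)<L$ for small $\eta$. Hence some assignment of bits has no such deviation. The transmitter uses this assignment, and the receiver reports after $t$ unerased symbols. The new list has size $\mu'2^{d'}$ with $|\mu'-\mu|\le\varepsilon$.

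After at most $I$ such phases, the list size lies in $[2^D,2^{D+1}]$, whatever values were received. Give this list a new Huffman code and finish with $P(D)$ linear phases. Property (P) holds, and (7) follows.

The upper bound of Theorem 5 follows from (7) and $P(d)\le d$. For Theorem 4, note that $\min\{k_0,D\}\le2\log L+5\min\{s,2^L\}$. By (6) and the subadditivity of $\log(1+x)$, the right side of (7) is
$$O\big(\log L+L\log(1+\min\{s,2^L\}/L)\big).$$
Theorem 1 supplies the remaining bound $r^*\le k$. ∎

## Appendix D: Proof of Lemma 7

Let $p$ be pending, and let $z_1,z_2$ be fresh. The transmitter sends $z_1$ once. The receiver pulses after this channel use if and only if its chosen bit is 1. The transmitter then sends $z_2$ once. The receiver pulses if and only if it now knows at least two of $p,z_1,z_2$.

If it gives this second pulse, the new pending functional is $p+z_1+z_2$. Together with two of the three values, it determines the third.

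Otherwise, the receiver knows at most one nonzero functional in the span of $p,z_1,z_2$, namely one of these three. The span of $p+z_1$ and $p+z_2$ contains none of the three. The transmitter delivers $p+z_1$ and $p+z_2$ by repetition, each acknowledged by a pulse, and $p$ remains pending.

At most two pulses are used in the first case, and at most three in the second. ∎

## Appendix E: Proof of Theorem 8

We use the framework of Appendix C. The receiver will convey at most $B=O(L\log^2L)$ bits through Lemma 7. Reserve the last $2B+1\le K$ bits of $x$ for this purpose, one of them serving as the initial pending functional. If $k\le2B+1$, Theorem 1 already suffices.

The other bits of $x$ form the *main block*, to which dimensions and synchronization now refer. We write $V$ for the common kernel of the received functionals of this block.

**Synchronization.** A uniform linear map to $\mathbb F_2^d$ is bijective on a given $d$-dimensional subspace with probability greater than $1/4$. After the opening, which ends in a pulse, the receiver names one of $3K$ common random maps that is bijective on $V$. If there is none, it declares an abort; this has probability at most $(3/4)^{3K}\le2^{-K}$. The step takes $O(L)$ bits.

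Suppose that the ends were last synchronized at dimension $q$, so that $V$ can be viewed as a subspace of $\mathbb F_2^q$. There are at most $2^{q^2}$ such subspaces. By the union bound, for each $d$ there is a fixed family of $3q^2$ maps containing one that is bijective on any given $d$-dimensional subspace. Naming $\dim V$ and such a map restores synchronization with $O(\log q)$ bits.

**Stages.** Synchronizing after every phase would be too expensive. While the ends are synchronized at a dimension $q\ge L^{10}$, we instead run the following *stage*. Put $\omega=\lceil q^{3/5}\rceil$ and
$$d_0=q,\qquad d_{i+1}=d_i+\omega-\theta(d_i-\omega),$$
stopping at the first $d_j\le q^{4/5}$. For $i<j$, we have $\theta(d_i)\ge q^{4/5}/L\ge Lq^{3/5}$. Hence $\omega=o(\theta(d_i))$ and $\theta(d_i-\omega)=(1+o(1))\theta(d_i)$.

Phase $i<j$ begins with $d_i\le\dim V\le d_i+\omega$. Both ends know a linear map $A:\mathbb F_2^q\to\mathbb F_2^{d_i-\omega}$ that is surjective on $V$; for $i=0$, any coordinate projection will do. The transmitter sends $\langle g_l,Au\rangle$ for $l=1,\dots,n$, with the vectors of Appendix C for dimension $d_i-\omega$. Any $\theta(d_i-\omega)$ of these functionals are independent on $V$.

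The *window* consists of $\omega$ consecutive channel uses, starting with the one in which $\dim V$ falls to $d_{i+1}+\omega$. By its end, fewer than $d_i-d_{i+1}+\omega=\theta(d_i-\omega)$ symbols of the phase have arrived. So none is wasted, and $d_{i+1}\le\dim V\le d_{i+1}+\omega$ throughout the window.

Each channel use $l$ of the phase has a preassigned map $A_{i+1,l}:\mathbb F_2^q\to\mathbb F_2^{d_{i+1}-\omega}$. The receiver pulses at the first $l$ in the window for which this map is surjective on the current $V$. The time of the pulse thus selects the map for the next phase.

We claim that the maps can be chosen so that no complete window ever passes without a pulse. Choose them independently and uniformly, and fix an erasure pattern. Until the pulse, the evolution of $V$ in phase $i$ is independent of the maps $A_{i+1,l}$. Each map in the window fails with probability at most $2^{-\omega}$, so all fail with probability at most $2^{-\omega^2}$.

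A stage has at most $q$ phases. Its course up to a first such failure depends only on the positions of at most $q$ unerased symbols among $qn$ channel uses. Since $\omega^2\ge qL^2$ and $\log(qn+1)=O(L)$, we have
$$q\,(qn+1)^q\,2^{-\omega^2}<1,$$
which proves the claim. A phase can then abort only if its first $n/2$ channel uses contain fewer than $2K$ unerased symbols.

The stage ends with a synchronization, at a dimension of at most $d_j+\omega\le q^{9/10}$. All stages together therefore use $O(L)$ bits.

**The remainder.** Once the dimension is below $L^{10}$, we use ordinary linear phases, each followed by a pulse and a synchronization. By (6), there are $O(L\log L)$ of them, and each uses $O(\log L)$ bits. This justifies the value of $B$. When the main block is complete, the remaining fresh bits are delivered by repetition.

Let $p$ be the functional that is still pending. Let $x_{k+1}$ be the last Huffman bit, set to 0 for a codeword of length $k$. The transmitter repeats $p+x_{k+1}$ until it hears a pulse or the stop signal, and after a pulse it repeats $p$.

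If the receiver already knows $p$, then $p+x_{k+1}$ reveals the last bit. If it does not, its list consists of two to four messages with two different prefixes. Each value of $p+x_{k+1}$ then leaves one message, or two messages that $p$ separates, and in the latter case the receiver pulses. Thus (P) holds, and so does (5).

**Counting pulses.** The pulses other than those ending the phases of the stages number $O(B)=o(L^2)$. Assign to each phase of a stage its value $d=d_i>L^8$. In this range,
$$\theta(d)=(1+o(1))\frac{d}{\min\{L/2,\ a(d)\}},\qquad0\le a(d)\le L .$$
From one phase to the next, also across stages, $d$ decreases by at least $(1-o(1))\theta(d)$. Hence $a(d)$ increases by at least $(1-o(1))/(\ln2\cdot\min\{L/2,a(d)\})$, and the integral
$$\int_0^{a(d)}\min\{L/2,\ x\}\,dx$$
increases by at least $(1-o(1))/\ln2$. This integral lies between $0$ and $3L^2/8$. The number of these phases, each of which uses one pulse, is therefore at most $\left(\tfrac{3\ln2}{8}+o(1)\right)L^2$. ∎
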